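\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\T}{^{\rm T}}
\newcommand{\eps}{\epsilon}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\begin{center}
{\LARGE The Price of Sure Screening in\\[0.1cm] High-Dimensional Logistic Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two-step procedures select a submodel and then fit it. They are often justified by sure screening, the property that the submodel contains the true model with probability tending to one. We ask what this property implies in logistic regression when the second step may be arbitrary. Let the dimension be $d$ and let the sparsity $s\le\min(d,\sqrt n)$ diverge. First, we show that sure screening does not imply root-$n$ inference. We construct a bounded design, a parameter set and a sure screening rule whose submodel is nearly orthonormal and has an arbitrarily slowly growing number of irrelevant variables. Yet no estimator of one prespecified coefficient improves uniformly on the rate $\sqrt{\log(s)/n}$ by more than an arbitrarily slowly growing factor. Second, we find the worst-case minimax rate in the maximum norm. Suppose that the rule misses at most $\eps\to0$ relevant variables and includes at most $k\in[1,s]$ irrelevant ones on average. Suppose also that the covariates, the linear predictors and the absolute row sums of the inverse information matrices within the selected submodel are bounded, and that $s^4\log^3d=o(n)$. The rate is then
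\[
n^{-1/2}\min\left\{\sqrt{\log d},\ \sqrt{\log s}\left(1+\frac{\log k}{\log(1/\eps)}\right)\right\},
\]
which never exceeds the order $n^{-1/2}\log^{3/2}s$. It is attained by rerunning the screening rule on slightly perturbed responses, discarding the variables that disappear, and refitting.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression is the standard model for a binary response. It assumes that $Y_1,\ldots,Y_n$ are independent with
\begin{equation}\label{eq:model}
Y_i\sim\text{Bernoulli}(\mu_i),\qquad \mu_i\equiv g(x_i\T\beta),\qquad g(u)\equiv\frac{e^u}{1+e^u},
\end{equation}
where $x_i\T$ is the $i$th row of a deterministic $n\times d$ matrix $X$. When $d$ is large, $\beta$ is usually assumed to have a small support $\cS_\beta$, and the analysis often starts by selecting a submodel $\hS$. The selection has the \textit{sure screening} property if $\cS_\beta\subseteq\hS$ with probability tending to one \citep{FL08,FS10}.

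Sure screening is known to support inference when it comes with some independence. If it holds on a subsample, the submodel can be fitted on the remaining observations \citep{WR09,MMB09}. If the selected set is asymptotically deterministic, it can be fitted on the same observations \citep{ZWS21}. \citet{ZGL24} go further. They intersect the Lasso selections from two halves of the sample and fit a bias corrected Maximum Likelihood Estimator (MLE) on the full sample. Their Theorem~1 states that the result is asymptotically normal at the root-$n$ rate. What they assume of the selected submodel is sure screening, a moderate size and a regular design, and they emphasize that selection consistency is not required. The purpose of the intersection is to remove irrelevant variables that have a large spurious correlation with the noise, a difficulty analyzed by \citet{FGH12}.

The existing negative results do not tell us whether such assumptions can suffice. Those of \citet{LP05} and \citet{P09} concern post-selection or sparse estimators, and they are driven by coefficients too small to be selected. The minimax bounds of \citet{CG17} and \citet{CGM23} cover all procedures, but they also use undetectable coefficients, and for one coefficient they exceed $n^{-1/2}$ only when the sparsity exceeds $\sqrt n/\log d$. On the positive side, debiasing \citep{vdG14} needs conditions on the whole design. The general guarantee after an arbitrary selection is the simultaneous one of \citet{B13}, which costs a factor of order $\sqrt{\log d}$ for orthogonal designs and more for others \citep{BBN18}. \citet{NC20} obtain minimax confidence sets that incorporate a selection step, for Gaussian means with a minimum signal strength. To our knowledge, the best accuracy that follows from a screening guarantee itself has not been determined.

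\subsection{Problem formulation}

We call $(X,\Theta,\hS)$ a \textit{screening problem}. Here $\Theta\subset\mathbb{R}^d$ is a parameter set and $\hS=\hS(Y)$ is a function of the responses, which may depend on $X$. We suppose that every $\beta\in\Theta$ has at most $s$ nonzero components, and that $\hS$ misses at most $\eps$ relevant variables and includes at most $k$ irrelevant ones on average. The statistician knows the whole triple and may use the data in any way.

We ask two questions. Can a prespecified coefficient $\beta_{j_0}$ always be estimated at the root-$n$ rate if the selected submodel is well conditioned? How far can the spurious correlations in $\hS$, and the estimation error they cause, be reduced without losing sure screening? Throughout, $d,s,k$ and $\eps>0$ depend on $n$, and
\begin{equation}\label{eq:regime}
s\to\infty,\qquad \eps\to0,\qquad 1\le k\le s\le\min(d,\sqrt n).
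\end{equation}
The answer to the second question is expressed through
\begin{equation}\label{eq:psi}
\psi\equiv\min\left\{\sqrt{\log d},\ \sqrt{\log s}\left(1+\frac{\log k}{\log(1/\eps)}\right)\right\}.
\end{equation}

\subsection{Main results and contributions}

Under \eqref{eq:regime}, we prove the following.
\begin{itemize}
\item The answer to the first question is negative (Theorem~\ref{thm:one}). If $\log(1/\eps)=o(\log s)$, there is a screening problem with $k=\eps^{-C_0}$ in which every estimator of $\beta_{j_0}$ has worst-case error at least $\eps^{C_0}\sqrt{\log(s)/n}$. Here $C_0$ is an absolute constant and $\eps$ may vanish arbitrarily slowly. The selected submodel is nearly orthonormal and meets the conditions that \citet{ZGL24} place on it. No second step can therefore deliver root-$n$ inference from those conditions alone.

\item We give a procedure that prunes any screening rule (Theorem~\ref{thm:upper}). Suppose that the boundedness conditions of Assumption~\ref{as:design} hold and that $s^4\log^3d=o(n)$. The procedure then preserves sure screening and reduces all spurious correlations to the order $\psi/\sqrt n$. The refitted MLE has an error of the same order in the maximum norm. The usual factor $\sqrt{\log d}$ is thus replaced by one of order at most $\log^{3/2}s$, without splitting the sample.

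\item Over the same class of problems, no estimator improves on the rate $\psi/\sqrt n$ in the maximum norm (Theorem~\ref{thm:lower}). The dependence on each of $d,s,k$ and $\eps$ is therefore sharp.
\end{itemize}
The lower bounds are worst-case statements, and they use a screening rule built for the purpose. They limit what can be deduced from sure screening. They are not an analysis of the Lasso-based rule of \citet{ZGL24}.

\subsection{Organization and notations}

Section~\ref{sec:one} states the assumptions and presents the example for one coefficient. Section~\ref{sec:rate} presents the pruning procedure and the matching lower bound. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Materials at the end of the paper.

We write $[N]\equiv\{1,\ldots,N\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bPhi$. Probability and expectation under \eqref{eq:model} are $\Pr_\beta$ and $\E_\beta$. For $j\in[d]$ and $\cA\subseteq[d]$, we put
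\[
\xi_j\equiv\frac1{\sqrt n}\sum_{i=1}^nx_{ij}(Y_i-\mu_i),\qquad
J_\cA\equiv\frac1n\sum_{i=1}^n\mu_i(1-\mu_i)x_{i,\cA}x_{i,\cA}\T .
\]
Both are evaluated at the true parameter. We use $\xi_j/\sqrt n$ as the measure of the spurious correlation of variable $j$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{Inference for one coefficient under sure screening}
\label{sec:one}

We fix a constant $B\ge5$ and consider screening problems that satisfy two assumptions.

\begin{Assumption}\label{as:screen}
For every $\beta\in\Theta$: (i) $|\cS_\beta|\le s$; (ii) $\E_\beta|\cS_\beta\setminus\hS|\le\eps$; (iii) $\E_\beta|\hS\setminus\cS_\beta|\le k$.
\end{Assumption}

Condition (ii) implies $\Pr_\beta(\cS_\beta\subseteq\hS)\ge1-\eps$. It is the form of sure screening that one obtains from a union bound over the relevant variables. No minimum signal strength is assumed.

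\begin{Assumption}\label{as:design}
For every $\beta\in\Theta$: (i) $\max_{i,j}|x_{ij}|\le B$; (ii) $\max_i|x_i\T\beta|\le B$; (iii) with probability at least $1-\eps$, every nonempty $\cA\subseteq\hS$ satisfies $\|J_\cA^{-1}\|_\infty\le B$.
\end{Assumption}

Condition (iii) concerns only the selected variables, and the full design may be singular. It is stronger than a lower bound on eigenvalues. Assumptions \ref{as:screen}(ii) and \ref{as:design}(iii) therefore restrict our upper bound, while they strengthen our lower bounds.

The submodels in our example have further properties. We call $\cA$ \textit{regular} if it contains $\cS_\beta\cup\{j_0\}$, has at most $2n^{1/20}$ elements, and satisfies
\[
\|4J_\cA-I\|_\infty\le\eps,\qquad \sup_{\|u\|_2=1}\frac1n\sum_{i=1}^n(u\T x_{i,\cA})^8\le2000 .
\]
In a regular submodel, the nominal standard error of every coefficient is $\{2+o(1)\}/\sqrt n$.

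\begin{Theorem}\label{thm:one}
There is an absolute constant $C_0$ with the following property. Suppose that \eqref{eq:regime} holds, that $\log(1/\eps)=o(\log s)$ and that $k=\eps^{-C_0}$. For all large $n$, there are a screening problem satisfying Assumptions~\ref{as:screen} and \ref{as:design} and an index $j_0$ such that:
\begin{enumerate}
\item[(a)] All entries of $X$ satisfy $1/2\le|x_{ij}|\le2$. For every $\beta\in\Theta$, we have $\|\beta\|_1\le1/2$, and with probability at least $1-\eps$ the submodel $\hS$ is regular and $|\hS\setminus\cS_\beta|\le k$.
\item[(b)] Every estimator $\widehat\beta_{j_0}$, possibly randomized, satisfies
\[
\inf_{\beta\in\Theta}\Pr\nolimits_\beta\left(|\widehat\beta_{j_0}-\beta_{j_0}|\le\eps^{C_0}\sqrt{\frac{\log s}{n}}\right)\le\eps .
\]
\end{enumerate}
\end{Theorem}

Let $\eps$ vanish so slowly that $\eps^{C_0}\sqrt{\log s}\to\infty$. By part (b), every interval of length $\mathcal{O}(n^{-1/2})$ then has minimal coverage tending to zero. Part (a) implies that, with probability tending to one, the selected submodel satisfies Assumptions 1--3 of \citet{ZGL24}, with the unit $L_1$ ball as its parameter space. In particular, it has the three properties listed in their Assumption~4. The conclusion of their Theorem~1 thus cannot be obtained from these properties by any bias correction, resampling scheme or conditional adjustment. When $s^4\log^3d=o(n)$, Theorem~\ref{thm:upper} below gives the rate $\sqrt{\log(s)/n}$ for this value of $k$, so part (b) is sharp up to the factor $\eps^{C_0}$ and a constant.

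We now describe the example. Put
\begin{equation}\label{eq:MN}
M\equiv\lceil6/\eps\rceil,\qquad N\equiv\lfloor s^{1/10}\rfloor .
\end{equation}
Besides the target $j_0$, there are $N$ groups of variables. Group $r$ consists of a \textit{parent}, labeled $r$, and $L$ \textit{children}, labeled $(r,l)$. Given nearly orthogonal columns $W_j\in\{-1,1\}^n$ and a small $\rho\ge0$, the columns of $X$ are
\begin{equation}\label{eq:design}
X_{j_0}=W_{j_0},\qquad X_r=W_r+\rho W_{j_0},\qquad X_{rl}=W_{rl}+\rho W_r .
\end{equation}
Any further columns, up to a total of $d$, are arbitrary sign vectors that have zero coefficients and are never selected.

A \textit{configuration} declares $m\in\{0,\ldots,M-1\}$ groups to be \textit{empty} and names one \textit{active} child in each other group. For a given $\tau>0$, its parameter is
\begin{equation}\label{eq:beta}
\beta_{rl}=\tau\ \text{ for active children},\qquad \beta_r=\rho\tau\ \text{ for empty groups},\qquad \beta_{j_0}=-\rho^2\tau m,
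\end{equation}
and all other coefficients are zero. If $\cD$ denotes the set of active children, then
\begin{equation}\label{eq:pred}
X\beta=\tau\sum_{j\in\cD}W_j+\rho\tau\sum_{r=1}^NW_r .
\end{equation}
The target counts the empty groups, but by \eqref{eq:pred} only the directions $W_{rl}$ carry information about this count.

We tune $\tau$ so that a few active children are lost among their inactive siblings. This places $\tau$ at the boundary of exact support recovery, which is well understood for Gaussian sequences \citep{BNST18,ACR24}. A group with a lost child looks empty, so $m$ cannot be determined. A screening rule does not have to decide. In each of the few doubtful groups, it keeps both the parent and the leading children, and the resulting submodel stays well conditioned.

\begin{Proposition}\label{prop:example}
Suppose that \eqref{eq:regime} holds. Let $L$ be an integer with $N^5\le L\le d^{2/3}$, and put $\kappa\equiv(\log L/\log N)^{1/2}$ and $K\equiv M^{68\kappa}$. Suppose that $K\le\min(N,k)$ and $0\le\rho\le K^{-2}$. For all large $n$, there are a number $\tau\ge2\sqrt{\log(L)/n}$ and a screening problem, with design \eqref{eq:design} and parameters of the form \eqref{eq:beta}, such that Assumptions~\ref{as:screen} and \ref{as:design} and part (a) of Theorem~\ref{thm:one} hold, and every estimator $\widehat m$ satisfies
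\[
\inf_{\beta\in\Theta}\Pr\nolimits_\beta(\widehat m=m)\le\eps .
\]
\end{Proposition}

\section{Optimal estimation under sure screening}
\label{sec:rate}

A rule that satisfies Assumption~\ref{as:screen} may select the irrelevant variable with the largest $|\xi_j|$. The refitted MLE can then have an error of order $\sqrt{\log(d)/n}$. Section~\ref{sec:prune} shows how to remove such variables, and Section~\ref{sec:lower} shows that no further reduction is possible in the worst case.

\subsection{Perturbation and intersection}
\label{sec:prune}

The idea is easiest to see for a Gaussian score. Near a large value $z$, lowering the score by $\eta$ multiplies its density by about $e^{\eta z}$. If a rule often selected irrelevant variables with score $z$, and still selected them at $z-\eta$, it would have to select about $e^{\eta z}$ irrelevant variables on average. Variables that survive the perturbation must therefore have $z\lesssim\log(k)/\eta$. The relevant variables all survive as long as $\eta$ is a small multiple of $\log(1/\eps)/\sqrt{\log s}$.

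Algorithm~\ref{algo} implements this idea for binary responses, with
\begin{equation}\label{eq:eta}
\ell\equiv\min\{\log(1/\eps),\log s\},\qquad \eta\equiv\frac{\ell}{16B\sqrt{\log s}} .
\end{equation}
It calls the screening rule $2|\hS|+1$ times and does not use $\Theta$. An MLE that does not exist is replaced by zero.

\begin{algorithm}[tb]
\caption{Perturbation and intersection}
\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE data $(X,Y)$, a screening rule $\hS(\cdot)$, a step size $\eta$
\ENSURE a submodel $\tS$ and an estimator $\widehat\beta$
\STATE Compute $\hS=\hS(Y)$, the MLE on $\hS$, and its fitted probabilities $\widehat\mu_i$.
\STATE For each $j\in\hS$ and $\sigma\in\{-1,1\}$, put $h_i\equiv\sigma\eta x_{ij}/\sqrt n$. Form $Y^{j,\sigma}$ from $Y$ by replacing each $Y_i$ with $1-Y_i$, independently, with probability
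\[
|Y_i-\widehat\mu_i|\,(1-e^{-|h_i|})\,\mathbf{1}\{h_i(2Y_i-1)>0\}.
\]
\STATE Let $\tS\equiv\{j\in\hS: j\in\hS(Y^{j,1})\cap\hS(Y^{j,-1})\}$.
\STATE Let $\widehat\beta$ be the MLE on $\tS$ computed from $Y$, with zeros outside $\tS$.
\end{algorithmic}
\end{algorithm}

\begin{Remark}
Keeping the variables that are selected repeatedly is the principle of the Bolasso \citep{Ba08}, of stability selection \citep{MB10} and of the split intersection of \citet{ZGL24}. \citet{MTT19} rerun a black-box rule on perturbed data in order to learn its selection probabilities. The comparison of densities above is modeled on the argument of \citet{N03} for Gaussian surface area. Algorithm~\ref{algo} gives each variable its own perturbation, which changes only $\mathcal{O}(\eta\sqrt n)$ responses on average. This is why a screening guarantee for the full sample is enough.
\end{Remark}

\begin{Theorem}\label{thm:upper}
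Suppose that \eqref{eq:regime} holds and that $s^4\log^3d=o(n)$. Under Assumptions~\ref{as:screen} and \ref{as:design}, the output of Algorithm~\ref{algo} with step size \eqref{eq:eta} satisfies
\[
\cS_\beta\subseteq\tS,\qquad \max_{j\in\tS}|\xi_j|\le32B\psi,\qquad \|\widehat\beta-\beta\|_\infty\le\frac{64B^2\psi}{\sqrt n}
\]
with probability tending to one, uniformly over the screening problems and over $\beta\in\Theta$.
\end{Theorem}

The last bound provides simultaneous confidence intervals for all coefficients. If $k$ is at most a fixed power of $1/\eps$, their length has the order $\sqrt{\log(s)/n}$ that would be available if the support were known. At the other end, if $k=s$, $\eps\ge1/s$ and $\log d\ge\log^3s$, then $\psi$ has the order $\log^{3/2}(s)/\log(1/\eps)$.

\subsection{A matching lower bound}
\label{sec:lower}

The example of Section~\ref{sec:one}, with $\rho=0$ and a suitable number of children, shows that the exponent $3/2$ is not an artifact of the algorithm.

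\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that \eqref{eq:regime} holds. For all large $n$, there is a screening problem satisfying Assumptions~\ref{as:screen} and \ref{as:design} in which every estimator $\widehat\beta$, possibly randomized, satisfies
\[
\inf_{\beta\in\Theta}\Pr\nolimits_\beta\left(\|\widehat\beta-\beta\|_\infty\le\frac{c\psi}{\sqrt n}\right)\le\frac12 .
\]
\end{Theorem}

When $s^4\log^3d=o(n)$, Theorems~\ref{thm:upper} and \ref{thm:lower} identify $\psi/\sqrt n$ as the minimax rate of the hardest screening problem in the class. The bound on spurious correlations is then sharp as well. In the problem of Theorem~\ref{thm:lower}, no data-dependent subset of $\hS$ can contain $\cS_\beta$ and have all $|\xi_j|\le c\psi/(2B)$ with probability tending to one uniformly. Otherwise, by Lemma~\ref{lem:refit}, its MLE would contradict the theorem.

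\begin{Remark}
This has a consequence for split intersection. Suppose that each half of the sample yields at most $n$ variables. A variable in the intersection belongs, for each half, to a list that is independent of that half. Hoeffding's inequality then gives $|\xi_j|\le C\sqrt{\log n}$ throughout the intersection, with probability tending to one. Now take $s=k=\lfloor n^{1/5}\rfloor$, $\log d\asymp\log^3n$ and $\eps=1/\log n$, so that $\psi\gg\sqrt{\log n}$. In the problem of Theorem~\ref{thm:lower}, no such intersection can have the sure screening property uniformly, since intersecting it with $\hS$ would contradict the preceding paragraph. Algorithm~\ref{algo} does have this property.
\end{Remark}

\section{Discussion}
\label{sec:disc}

Sure screening on the full sample does not guarantee root-$n$ inference, even when the selected submodel is nearly orthonormal and has very few irrelevant variables. A root-$n$ theorem needs a further ingredient, such as screening on a subsample, an asymptotically deterministic selection, or a condition on the unselected covariates. Under the conditions of Theorem~\ref{thm:upper}, however, sure screening does give an error bound that is free of the ambient dimension.

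Two questions remain open. For one coefficient, our bounds agree up to a power of $\eps$ when $k=\eps^{-C_0}$, but we do not know the rate for much larger $k$. We also do not know whether Theorem~\ref{thm:upper} survives if Assumption~\ref{as:screen}(ii) is weakened to a bound on the probability of a miss, or if Assumption~\ref{as:design}(iii) is weakened to an eigenvalue condition. Finally, the constants in our constructions are large, and the results should be read as statements about rates.

\appendix
\section*{Supplementary Materials}

We first analyze the example for Gaussian observations, and then transfer it to logistic regression. Inequalities are asserted for all sufficiently large $n$.

\section{The example with Gaussian observations}

We work under the conditions of Proposition~\ref{prop:example}. Put $\lambda\equiv M^4$, and define $b,t,a$ and $\delta$ by
\[
N\bPhi(b)=L\bPhi(t)=\lambda,\qquad a\equiv t+b,\qquad \delta\equiv\frac{3\log\lambda}{b}.
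\]
Since $K\le N$, we have $\lambda\le\sqrt N$ and $\kappa\le\log N$. Moreover, $b^2\sim2\log(N/\lambda)$ and $t^2\sim2\log(L/\lambda)$. Together with $L\ge N^5$, this gives
\begin{equation}\label{eq:tb}
b\ge3,\qquad 2b+2\le t\le2\kappa b,\qquad \sqrt{\log L}\le a\le3\log^{3/2}N .
\end{equation}
The hazard $\phi/\bPhi$ is increasing and lies between $x$ and $x+1$ at $x\ge0$. Hence, for $x,u\ge0$,
\begin{equation}\label{eq:hazard}
\bPhi(x+u)\le\bPhi(x)e^{-xu},\qquad \bPhi(x-u)\le\bPhi(x)e^{(x+1)u}.
\end{equation}

Given a configuration, let $\theta_j=a$ for active children, $\theta_j=\rho a$ for all parents, and $\theta_j=0$ for inactive children and for $j_0$. Let $G\sim\mathcal{N}(\theta,I)$. Call group $r$ \textit{doubtful} if $\max_lG_{rl}\le t+\delta$. The rule $\hS$ selects
\begin{itemize}
\item the target $j_0$;
\item in each doubtful group, the parent and all children with $G_{rl}\ge t-\delta$;
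\item in each other group, the child with the largest $G_{rl}$, with ties broken by index.
\end{itemize}
Let $V$ be the number of active children and parents of empty groups that are not selected, and let $F\equiv|\hS\setminus\cD|$. For the parameter \eqref{eq:beta}, we have $|\cS_\beta\setminus\hS|\le V$ and $|\hS\setminus\cS_\beta|\le F$. Let $\pi$ be the prior that draws $m$ uniformly from $\{0,\ldots,M-1\}$, and then draws the empty groups and the active children uniformly.

\begin{Lemma}\label{lem:gauss}
(i) For every configuration, $\E V\le4/\lambda$ and $\E F\le M^{64\kappa}$. (ii) Under $\pi$, every estimator $\widehat m$ based on $G$ satisfies $\Pr(\widehat m=m)\le3/M$.
\end{Lemma}

\begin{proof}
(i) A miss can occur in three ways. First, an active child may fall below $t-\delta$. The expected number of such children is at most $N\bPhi(b+\delta)\le\lambda^{-2}$.

Second, an inactive child may exceed both $t+\delta$ and its active sibling. We have $L\phi(t+u)\le(t+1)\lambda e^{-tu}$ for $u\ge0$. By \eqref{eq:tb} and \eqref{eq:hazard}, the expected number of such children is at most
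\[
NL\int_\delta^\infty\phi(t+u)\bPhi(b-u)\,du\le\lambda^2\,\frac{t+1}{t-b-1}\,e^{-(t-b-1)\delta}\le\frac3\lambda .
\]

Third, a child in an empty group may exceed $t+\delta$. The expected number of such children is at most $M\lambda e^{-t\delta}\le\lambda^{-4}$. Adding the three bounds gives $\E V\le4/\lambda$.

A group that is not doubtful contributes one to $F$ in the second or third case, and nothing otherwise. A doubtful group is either empty or has its active child at most $t+\delta$. This necessary condition is independent of the inactive children. Therefore
\begin{align*}
\E F&\le2+\{M+N\bPhi(b-\delta)\}\{1+L\bPhi(t-\delta)\}\\
&\le2+(M+\lambda^5)(1+\lambda^{1+4t/b})\le\lambda^{8t/b}\le M^{64\kappa}.
\end{align*}

(ii) Let $\nu_0$ be the law of $(G_{rl})_{l\in[L]}$ in an empty group, and let $\nu_1$ be its law when the active child is uniform. Then
\[
\frac{d\nu_1}{d\nu_0}\ge\Lambda\equiv\frac1L\sum_{l=1}^Le^{aG_{rl}-a^2/2}\,\mathbf{1}\{G_{rl}\le t\}.
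\]
Under $\nu_0$, the variable $\Lambda$ has mean $\bPhi(b)=\lambda/N$. It is a sum of independent nonnegative terms, each bounded by
\[
\frac{\phi(b)}{L\phi(t)}\le\frac{b+1}{Nt}\le\frac1{2N}.
\]
Its variance is thus at most $\lambda/(2N^2)$, and Chebyshev's inequality gives $\nu_0\{\Lambda<\lambda/(2N)\}\le2/\lambda$. Let $\nu_0'$ be $\nu_0$ conditioned on $\Lambda\ge\lambda/(2N)$. It is within $2/\lambda$ of $\nu_0$ in total variation. It also satisfies $d\nu_0'/d\nu_1\le4N/\lambda$, so that $\chi^2(\nu_0'\|\nu_1)\le4N/\lambda$.

We compare the laws of $G$ given $m$ and given $m+1$. The coordinates of the target and of the parents are independent of the children and have the same law in both cases. Generate $m+1$ empty groups by first choosing $m$ of them, and condition on these. It remains to compare $\nu_1^{\otimes(N-m)}$ with the mixture in which one uniformly chosen factor is replaced by $\nu_0$.

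With $\nu_0'$ in place of $\nu_0$, the likelihood ratio is an average of $N-m\ge N/2$ independent copies of $d\nu_0'/d\nu_1$. The $\chi^2$ divergence is then at most $8/\lambda$. The total variation distance between the laws for consecutive values of $m$ is therefore at most $2/\lambda+\sqrt{2/\lambda}\le2/M^2$. All $M$ laws are within $2/M$ of the law for $m=0$, and so $\Pr(\widehat m=m)\le1/M+2/M$.
\end{proof}

\section{Transfer to logistic regression}

Let $W$ have $n$ rows $w_i\T$ and independent uniform signs as entries. Let $U$ consist of independent uniform variables on $(0,1)$, one for each column, independent of $W$. Let $P_\theta$ be the law of $(W,U,Y)$ when, given $(W,U)$, the responses follow \eqref{eq:model} with linear predictors $2w_i\T\theta/\sqrt n$. Put
\[
Z_j\equiv\frac1{\sqrt n}\sum_{i=1}^n(2Y_i-1)w_{ij},\qquad
G_j\equiv\Phi^{-1}\big[H(Z_j-)+U_j\{H(Z_j)-H(Z_j-)\}\big],
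\]
where $H$ is the distribution function of $Z_j$ under $P_0$.

Under $P_\theta$, the columns of $W$ with $\theta_j=0$ are independent of $Y$ and of the other columns. The corresponding $G_j$ are thus independent standard normal variables, independent of the remaining coordinates of $G$. In particular,
\[
dQ_\theta\equiv\exp(\theta\T G-\|\theta\|_2^2/2)\,dP_0
\]
defines a probability measure. Under $Q_\theta$ we have $G\sim\mathcal{N}(\theta,I)$, and $G$ is sufficient for this family.

We use Tusn\'ady's inequality, as proved by \citet{BM89}. It states that if $G_0$ is standard normal and $B_n$ is its Binomial$(n,1/2)$ quantile transform, then $|B_n-n/2-\sqrt nG_0/2|\le1+G_0^2/8$. In our notation, it gives $|Z_j-G_j|\le(2+G_j^2/4)/\sqrt n$.

\begin{Lemma}\label{lem:transfer}
The total variation distance between $P_\theta$ and $Q_\theta$ is at most $C(1+\|\theta\|_1)^3/\sqrt n$, for an absolute constant $C$.
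\end{Lemma}

\begin{proof}
Let $u_i\equiv w_i\T\theta/\sqrt n$, and take all expectations under $P_\theta$. The distance equals $\E(1-dQ_\theta/dP_\theta)_+$, which is at most $\E|\log(dP_\theta/dQ_\theta)|$. We have
\[
\log\frac{dP_\theta}{dQ_\theta}=\theta\T(Z-G)-\left(\sum_{i=1}^n\log\cosh u_i-\frac{\|\theta\|_2^2}2\right).
\]
The sum $\sum_iu_i^2$ has mean $\|\theta\|_2^2$ and standard deviation at most $\|\theta\|_1^2/\sqrt n$. Since $|\log\cosh u-u^2/2|\le|u|^3$, the term in parentheses has mean absolute value at most $(\|\theta\|_1^2+\|\theta\|_1^3)/\sqrt n$.

Next, $\mathrm{KL}(P_\theta\|P_0)\le\sum_i\E u_i^2/2=\|\theta\|_2^2/2$. The variational inequality for the Kullback--Leibler divergence gives $\E G_j^2/4\le\|\theta\|_2^2/2+\log\sqrt2$. By Tusn\'ady's inequality, $\E|\theta\T(Z-G)|\le\|\theta\|_1(3+\|\theta\|_2^2)/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
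Let $W$ have $1+N+NL\le d$ columns, and put $\tau\equiv2a/\sqrt n$. By \eqref{eq:pred}, we have $X\beta=2W\theta/\sqrt n$, where $\theta$ is the Gaussian mean of the configuration. We apply the rule $\hS$ of Lemma~\ref{lem:gauss} to the statistic $G$. For fixed $(W,U)$, this is a function of $Y$. By \eqref{eq:tb}, $\|\theta\|_1\le2Na\le N^{1.1}$. As $n\ge N^{20}$, Lemma~\ref{lem:transfer} shows that $P_\theta$ and $Q_\theta$ are within $N^{-6}$ of each other.

\textit{Step 1: averages over the design.} Since $V\le N$, we have $\E V\le5/\lambda$ under $P_\theta$. To treat $F$, condition on the coordinates $G_j$ with $\theta_j\ne0$. The conditional mean of $F$ is the same function under $P_\theta$ and under $Q_\theta$, and it is at most $1+N\{1+L\bPhi(t-\delta)\}\le NM^{64\kappa}$. Hence $\E F\le2M^{64\kappa}$ under $P_\theta$. By sufficiency and Lemma~\ref{lem:gauss}(ii), every estimator of $m$ based on $(W,U,Y)$ is correct with probability at most $3/M+N^{-6}$ under $\pi$.

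\textit{Step 2: fixing the design.} Call $W$ \textit{balanced} if $|n^{-1}\sum_i\prod_{j\in\cA}w_{ij}|\le n^{-1/3}$ for every set $\cA$ of between one and eight columns. Since $\log L\le\log^3N$, Hoeffding's inequality and a union bound show that this fails with probability at most $N^{-6}$. Call a configuration \textit{good} for $(W,U)$ if $W$ is balanced and
\[
\E(V\mid W,U)\le 1/M,\qquad \E(F\mid W,U)\le K/M .
\]
Let $q_1(W,U)$ be the prior probability that the configuration is not good. Step 1 and Markov's inequality give $\E q_1\le2/M$. Let $q_2(W,U)$ be the probability, under $\pi$, that the Bayes estimator of $m$ is correct given $(W,U)$. Step 1 gives $\E q_2\le4/M$.

Fix $(W,U)$ with $q_1+q_2\le6/M\le\eps$, and let $\Theta$ consist of the parameters of its good configurations. This set is nonempty, so $W$ is balanced. If an estimator is correct with probability at least $q$ throughout $\Theta$, then $q(1-q_1)\le q_2$. Hence $q\le q_1+q_2\le\eps$, which is the last claim of the proposition.

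\textit{Step 3: the assumptions.} Assumption~\ref{as:screen} follows from the definition of a good configuration and from $|\cS_\beta|\le N+1$. We have $1/2\le|x_{ij}|\le2$ and $\|\beta\|_1\le2N\tau\le1/2$, which also gives parts (i) and (ii) of Assumption~\ref{as:design}. For each $\beta\in\Theta$, the event $\{V=0,\ F\le K\}$ has probability at least $1-2/M\ge1-\eps$. We show that $\hS$ is regular on this event. It contains $\cS_\beta\cup\{j_0\}$, and $|\hS|\le2N\le2n^{1/20}$.

Let $\Gamma$ be the value that $X\T X/n$ would take on the columns \eqref{eq:design} if $W\T W/n$ were the identity. All entries of $\Gamma-I$ lie in $[0,\rho]$. In any row, at most one nonzero off-diagonal entry belongs to an active child. Hence
\[
\|\Gamma_{\hS}-I\|_\infty\le\rho(F+2)\le2/K .
\]
Because $W$ is balanced, the entries of $X\T X/n$ on these columns differ from those of $\Gamma$ by at most $4n^{-1/3}$. In addition, $|4\mu_i(1-\mu_i)-1|\le\|\theta\|_1^2/n$. It follows that
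\[
\|4J_{\hS}-I\|_\infty\le\frac2K+8Nn^{-1/3}+\frac{8N\|\theta\|_1^2}{n}\le\frac3K\le\eps .
\]
Principal submatrices inherit this bound, so $\|J_\cA^{-1}\|_\infty\le4/(1-\eps)\le5$ for every nonempty $\cA\subseteq\hS$. This proves Assumption~\ref{as:design}(iii).

Finally, for a unit vector $u$, write $u\T x_{i,\hS}=v\T w_i$. Then $\|v\|_2^2=u\T\Gamma_{\hS}u\le2$ and $\|v\|_1\le2\sqrt{2N}$. Expanding the eighth power and using balance gives
\[
\frac1n\sum_{i=1}^n(v\T w_i)^8\le105\|v\|_2^8+n^{-1/3}\|v\|_1^8\le2000 .\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:lower}}

In both proofs we use $M\le\eps^{-2}$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $C_0=1225$, $L=N^5$ and $\rho=K^{-2}$. Then $\kappa=\sqrt5$ and $K\le\eps^{-306}\le k$. Also $K\le N$, because $\log(1/\eps)=o(\log s)$. Proposition~\ref{prop:example} therefore applies and gives part (a).

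By \eqref{eq:beta}, any estimate of $\beta_{j_0}$ with error less than $\rho^2\tau/2$ determines $m$ by rounding. Part (b) follows because
\[
\frac{\rho^2\tau}2\ge\eps^{1224}\sqrt{\frac{5\log N}n}>\eps^{C_0}\sqrt{\frac{\log s}n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\kappa_0\equiv\log(k)/\{2720\log(1/\eps)\}$, and suppose first that $\kappa_0\ge3$. Take $\rho=0$ and $L=\lfloor\min(d^{2/3},N^{\kappa_0^2})\rfloor$. Then $L\ge N^5$ and $\kappa\le\kappa_0$, so that
\[
K\le\eps^{-136\kappa_0}=k^{1/20}\le\min(N,k).
\]
Proposition~\ref{prop:example} applies. An estimate with $\|\widehat\beta-\beta\|_\infty<\tau/2$ identifies the active children, and hence $m$. Since $\log L\asymp\min(\log d,\kappa_0^2\log s)\asymp\psi^2$, the claim follows.

Suppose next that $\kappa_0<3$, so that $\psi\le C\sqrt{\log s}$. Let the first $N$ columns of $X$ form a balanced sign matrix, let the others be arbitrary sign vectors, and let $\hS=[N]$. Put $\tau\equiv\frac12\sqrt{\log(N)/n}$. Let $\Theta$ consist of the $N$ vectors supported on $[N]$ that have one component equal to $2\tau$ and the others equal to $\tau$. Assumption~\ref{as:screen} is immediate, and Assumption~\ref{as:design} follows as in Step 3 above.

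The Kullback--Leibler divergence between two members of $\Theta$ is at most $\|X(\beta-\beta')\|_2^2/8\le\log(N)/8$. By Fano's inequality, the average probability of identifying the parameter is at most $1/8+\log(2)/\log(N)\le1/2$. An estimate with error less than $\tau/2$ identifies it, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{Lemma}\label{lem:refit}
Suppose that $|x_{ij}|\le B$, $\cS_\beta\subseteq\cA$, $\|J_\cA^{-1}\|_\infty\le B$ and $\max_{j\in\cA}|\xi_j|\le z$, where $4B^5|\cA|^2z\le\sqrt n$. Then the MLE on $\cA$ exists and is within $2Bz/\sqrt n$ of $\beta$ in the maximum norm. Its fitted probabilities satisfy $\sum_i(\widehat\mu_i-\mu_i)^2\le B|\cA|z^2$.
\end{Lemma}

\begin{proof}
The score equation at $\beta_\cA+\Delta$ can be written as
\[
\Delta=J_\cA^{-1}\{\xi_\cA/\sqrt n-R(\Delta)\},
\]
where Taylor's theorem gives $\|R(\Delta)\|_\infty\le B^3|\cA|^2\|\Delta\|_\infty^2$. The right-hand side maps the cube $\|\Delta\|_\infty\le2Bz/\sqrt n$ continuously into itself. Brouwer's theorem provides a solution, which is the MLE by strict concavity. Since $0<g'\le1/4$, the score equation also gives
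\[
4\sum_{i=1}^n(\widehat\mu_i-\mu_i)^2\le\sum_{i=1}^n(\widehat\mu_i-\mu_i)x_{i,\cA}\T\Delta=\sqrt n\,\xi_\cA\T\Delta\le2B|\cA|z^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\beta\in\Theta$. In Steps 1 and 2 we analyze an oracle version of Algorithm~\ref{algo}, which uses $\mu_i$ in place of $\widehat\mu_i$. We may suppose that it draws $Y^{j,\sigma}$ for every $j\in[d]$. By \eqref{eq:eta}, we have $\ell\to\infty$, $\eps\le e^{-\ell}$, $|h_i|\le1/2$ and
\begin{equation}\label{eq:h}
\sum_{i=1}^nh_i^2\le B^2\eta^2=\frac{\ell^2}{256\log s}\le\frac\ell4 .
\end{equation}

\textit{Step 1: relevant variables survive.} Let $P$ and $P'$ be the laws of $Y$ and $Y^{j,\sigma}$. Both are product measures, and their $i$th success probabilities differ by $\mu_i(1-\mu_i)(1-e^{-|h_i|})$. The $i$th factor of $dP'/dP$ thus lies in $[1-|h_i|,1+|h_i|]$.

Under $P'$, the variable $\log(dP'/dP)$ is therefore a sum of independent terms bounded by $2|h_i|$, with mean at most $\sum_ih_i^2$. Hoeffding's inequality and \eqref{eq:h} give
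\[
P'\left(\log\frac{dP'}{dP}>\frac\ell2\right)\le\exp\left\{-\frac{(\ell/4)^2}{8B^2\eta^2}\right\}=s^{-2}.
\]
Consequently, $\Pr_\beta\{j\notin\hS(Y^{j,\sigma})\}\le e^{\ell/2}\Pr_\beta(j\notin\hS)+s^{-2}$. Summing over $j\in\cS_\beta$ and $\sigma$, and using Assumption~\ref{as:screen}(ii), we obtain
\[
\Pr\nolimits_\beta(\cS_\beta\not\subseteq\tS)\le\eps+2e^{-\ell/2}+2/s\to0 .
\]

\textit{Step 2: large spurious correlations do not survive.} Let $P^h$ be the law of independent responses with linear predictors $x_i\T\beta+h_i$. The oracle perturbation maps $P^h$ exactly to $P$. Indeed, for $h_i>0$, the perturbed response equals one with probability
\[
\frac{\mu_ie^{h_i}}{1-\mu_i+\mu_ie^{h_i}}\left\{1-(1-\mu_i)(1-e^{-h_i})\right\}=\mu_i,
\]
and the case $h_i<0$ is symmetric. It follows that
\[
\E_\beta\left[\frac{dP^h}{dP}(Y)\,\mathbf{1}\{j\in\hS(Y^{j,\sigma})\}\right]=\Pr\nolimits_\beta(j\in\hS).
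\]
Hoeffding's lemma gives $dP^h/dP\ge\exp(\sigma\eta\xi_j-B^2\eta^2/8)$. Summing over $j\notin\cS_\beta$ and $\sigma$, and using Assumption~\ref{as:screen}(iii), we obtain
\[
\E_\beta\sum_{j\in\tS\setminus\cS_\beta}e^{\eta|\xi_j|}\le2k\,e^{\ell/32}.
\]
By Markov's inequality, with probability at least $1-2e^{-\ell/2}$, every $j\in\tS\setminus\cS_\beta$ satisfies
\[
|\xi_j|\le\frac{\ell+\log k}{\eta}\le32B\sqrt{\log s}\left(1+\frac{\log k}{\log(1/\eps)}\right),
\]
where the last inequality uses $k\le s$. Hoeffding's inequality also gives $\max_{j\in\cS_\beta}|\xi_j|\le B\sqrt{\log s}$ and $\max_{j\in[d]}|\xi_j|\le B\sqrt{\log d}$, except with probability at most $2/s+2/d$. The first two claims of the theorem thus hold for the oracle version.

\textit{Step 3: removing the oracle.} Choose $p$ with $p/s\to\infty$ and $p^2\log^{3/2}d=o(\sqrt n)$. With probability tending to one, we have $\cS_\beta\subseteq\hS$, $|\hS|\le p$ and $\max_j|\xi_j|\le B\sqrt{\log d}$, and the event of Assumption~\ref{as:design}(iii) occurs. Fix a value of $Y$ with these properties. By Lemma~\ref{lem:refit}, $\sum_i(\widehat\mu_i-\mu_i)^2\le Cp\log d$.

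Given $Y$, both versions of the algorithm are the same function of independent flip indicators, indexed by $i$, $j\in\hS$ and $\sigma$. Let $\widehat q_i$ and $q_i$ be the actual and the oracle flip probabilities for a given $(j,\sigma)$. They vanish together. When they do not vanish, Assumption~\ref{as:design}(ii) bounds the Kullback--Leibler divergence between the two indicators by
\[
\frac{(\widehat q_i-q_i)^2}{q_i(1-q_i)}\le\frac{2|h_i|}{g(-B)}(\widehat\mu_i-\mu_i)^2 .
\]
The total divergence is at most $Cp^2\eta\log(d)/\sqrt n$, which tends to zero because $\eta\le\sqrt{\log d}$. By Pinsker's inequality, the laws of $(Y,\tS)$ under the two versions are within $o(1)$ of each other in total variation. The first two claims therefore hold for Algorithm~\ref{algo}.

The third claim follows from Lemma~\ref{lem:refit} with $\cA=\tS$ and $z=32B\psi$, and it is trivial if $\tS$ is empty. All the bounds depend only on $n,d,s,k,\eps$ and $B$, so they are uniform.
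\end{proof}

\end{document}
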